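\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tO}{\tilde O}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\diag}{diag}

\title{Approximate Optimal Transport and JKO Steps\\ from Few Distance Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an implicit (JKO) step of a Wasserstein gradient flow can be approximated on any finite metric space without forming the cost matrix. The cost is a fixed power $\alpha\ge1$ of the distance. The energy is convex, separable and H\"older continuous on a box, which allows hard congestion. The entropic regularization $\ga$ may be arbitrarily small, or zero.
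Our randomized algorithm sees the metric only through exact distance transforms $S\mapsto d(\cdot,S)$. Its error is at most $\eps$ times the sum of the transport cost, $\ga$ and a numerical tolerance. It uses $\eps^{-5}$ transforms, up to factors polylogarithmic in the number of points and the precision parameters. It returns the new density and the value of the step, but not a coupling.
On an arbitrary undirected graph with $N_e$ edges, the running time is $N_e^{1+o(1)}\eps^{-5}$ up to the same factors. In particular, the quadratic Wasserstein distance for a shortest-path metric can be approximated within a factor $1+\eps$ in this time. Under the directed $k$-cycle hypothesis, an almost-linear time algorithm for this distance cannot avoid a power of $1/\eps$, in contrast with the case $\alpha=1$.
\end{abstract}

\section{Introduction}

\subsection{Transport with Geodesic Costs}

\paragraph{JKO steps on complicated domains.}
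The scheme of Jordan, Kinderlehrer and Otto~\cite{JKO} advances a density by minimizing an energy plus a transport cost. It applies to non-linear diffusions, and also to non-smooth evolutions such as congested crowd motion~\cite{MRS}. Peyr\'e~\cite{Peyre} showed that, after the entropic regularization popularized in~\cite{Cuturi}, each step can be solved by diagonal scalings of the Gibbs kernel $e^{-c/\ga}$. For a Euclidean cost on a grid, a product with this kernel is a fast convolution.

In a room with obstacles, on a surface or on a graph, the cost is a power of the geodesic distance and no convolution is available. Tabulating it takes one front propagation from each of the $N$ points. For this reason, \cite{Peyre} follows~\cite{Solomon} and substitutes a discrete heat kernel for the Gibbs kernel. The effect of this substitution on a given mesh is not estimated there, and the almost linear cost of an iteration is an empirical observation. The number of iterations is not bounded either.

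\paragraph{The question.}
We ask whether a step with the true geodesic cost can be computed in almost-linear time with a guarantee. The guarantee should be relative to the transport cost. During a step of length $\tau$, mass typically travels a distance of order $\tau$, so the quadratic cost is of order $\tau^2$. A method whose running time is polynomial in the inverse of an additive error, or in $\|c\|_\infty/\ga$, therefore slows down as $\tau\to0$.

\subsection{Previous Works}

\paragraph{General costs.}
Sinkhorn's algorithm reaches a fixed additive accuracy in time nearly linear in the size $N^2$ of the cost matrix~\cite{AWR}. The almost-linear time algorithms for minimum-cost flow~\cite{CKLPPS,Det} solve transport problems to high accuracy in time $N^{2+o(1)}$, with or without entropy.

\paragraph{The exponent $\alpha=1$.}
When the cost is a shortest-path distance, transport is a flow along the edges. It can be approximated within $1+\eps$ in almost-linear time by preconditioning~\cite{Sherman}, and solved exactly by~\cite{CKLPPS}. A squared distance does not add up along paths, so this reduction is lost for $\alpha=2$.

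\paragraph{Exponents $\alpha>1$.}
In Euclidean space one can use the separability of the quadratic cost on grids~\cite{ABGV} or low-rank kernel approximations~\cite{ABRW}. Choromanski et al.~\cite{Genus} accelerate Sinkhorn iterations on graphs of bounded genus by means of separators. For general metrics, Lahn et al.~\cite{LRSS} obtain an $O(\log N)$ approximation in nearly quadratic time.

\paragraph{Reductions to proximity search.}
Two works are closest to ours. Andoni, Paez, Singal and Zhang~\cite{APSZ} build bounded-hop spanners of a general metric by nearest neighbor search, and then solve a minimum-cost flow. With a network of size about $N^{1+1/(2k)}$, they approximate the Wasserstein distance of order $\alpha$ within a factor $O(k^{2-1/\alpha})$ times that of the search, and they return a coupling. Beretta, Cohen-Addad, Jayaram and Waingarten~\cite{BCJW} reach a factor $1+\eps$ for $\alpha=1$ in high-dimensional $\ell_1$. They run multiplicative weights implicitly, and turn a closest-pair algorithm of time $N^{2-\phi}$ into a transport algorithm of time $N^{2-\Omega(\phi)}$. Both works tolerate approximate searches, whereas we require exact ones.

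\subsection{Contributions}

Our main result is Theorem~\ref{thm-main}. For a convex separable energy with mild regularity, it approximates a JKO step on any finite metric space with $\eps^{-5}$ exact distance transforms and $\eps^{-2}$ sparse minimum-cost flows, up to polylogarithmic factors. These bounds are uniform as $\ga\to0$. The algorithm is randomized, and outputs a density and a value.

To our knowledge, this is the first $(1+\eps)$-approximation of Wasserstein distances of order $\alpha>1$ on arbitrary undirected graphs whose running time is almost linear in the size of the graph and polynomial in $1/\eps$. For fixed $\eps$, another possible route on graphs is to unroll a hopset~\cite{CohenHop} into a layered network. The known hop bounds do not lead to a fixed power of $1/\eps$, and that route needs a graph.

The proof, in Section~\ref{sec-approach}, splits the coupling over clusters at all scales. A network flow decides how much mass each point exchanges with each cluster, and keeps every cluster exactly balanced. Scaled Gibbs kernels arrange the transport inside the clusters. Because of the exact balance, an error in a marginal can be repaired inside its own cluster, at a price comparable to the local transport cost. A random and rather inaccurate kernel product is then sufficient. The ingredients are known, and are credited where they appear. What is new is this division of the problem and the resulting complexity.

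Section~\ref{sec-consequences} treats graphs and polygonal domains. It shows that, for $\ga=0$, the accuracy $\eps$ may tend to zero independently of the time step. It also gives two lower bounds: a power of $1/\eps$ is necessary under the $k$-cycle hypothesis, and an explicit coupling cannot be obtained from few transforms. Section~\ref{sec-general} covers the functionals with several couplings introduced in~\cite{Peyre}.

\subsection{Notations}

The space $X$ has $N\ge2$ points and $\Sigma_N$ is the probability simplex on $X$. The sum of the entries of a non-negative vector or matrix $a$ is $|a|$. We set $\ent(s)=s\log s$ and $E(\pi)=\sum_{x,y}\ent(\pi(x,y))$. On couplings, this differs by a constant from the entropy used in~\cite{Peyre}. We use the elementary bounds
\begin{equation}\label{eq-ent}
\ent(s+s')\ge\ent(s)+\ent(s'),\qquad \ent(s)\ge s\log\si-\si\qquad(s,s'\ge0,\ \si>0).
\end{equation}
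On $[0,1]$ one has $\ent'\le1$, and $|\ent(s)-\ent(s')|\le|s-s'|^{1/2}$ because $\int_0^1(\ent')^2=1$.

\section{Discrete JKO Steps on a Metric Space}

\subsection{Costs and Energies}

Let $d$ be a metric on $X$, scaled so that its diameter is at most $1$. Fix $\alpha\ge1$ and let $c=d^\alpha$. For $\ga\in[0,1]$ and $p,q\in\Sigma_N$, define
\[
W_\ga(p,q)=\min\big\{\dotp{c}{\pi}+\ga E(\pi)\;:\;\pi\ge0,\ \pi\ones=p,\ \pi^T\ones=q\big\}.
\]
Thus $W_0^{1/\alpha}$ is the Wasserstein distance of order $\alpha$. A JKO step of length $\tau>0$ from $q$ is the problem
\begin{equation}\label{eq-jko}
\min_{p\in\Sigma_N}W_\ga(p,q)+\tau f(p),\qquad f(p)=\sum_{x\in X}f_x(p_x).
\end{equation}
We make the following assumption, for an integer $U\ge1$ and a number $B\ge1$.
\begin{itemize}
\item[(H)] Each $f_x$ is convex, finite on a closed interval $I_x\subset[0,1]$ and infinite outside it. On $I_x$, $\tau|f_x(s)-f_x(s')|\le B|s-s'|^{1/2}$. The entries of $q$ and the endpoints of the $I_x$ belong to $\ZZ/U$, and $f$ is finite somewhere on $\Sigma_N$.
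\end{itemize}
This includes congestion constraints with an arbitrary potential, and the space-varying generalized entropies of~\cite{Peyre}. When each $I_x$ is a single point, \eqref{eq-jko} is the computation of $W_\ga(p,q)$.

\subsection{Distance Transforms and Network Flows}

A \emph{distance transform} takes a set $S\subset X$ and returns the $N$ numbers $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$. On a graph, this is one run of Dijkstra's algorithm started from all of $S$. It is our only access to $d$.

We count as one operation an arithmetic operation or comparison on reals, a random draw, an evaluation of $\exp$, $\log$ or $f_x$, or the rounding of a number whose size is polynomial in the parameters. Linear flow problems are always posed with integer data. By~\cite[Theorem~1.1]{Det}, which derandomizes~\cite{CKLPPS}, a minimum-cost flow with $a$ arcs and integer demands, capacities and costs bounded by $C$ in absolute value is computed exactly in time $a^{1+o(1)}\log^2C$.

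\subsection{Main Result}

Given an accuracy $\eps\in(0,1)$ and a tolerance $\zeta\in(0,1)$, let
\[
L=\log\frac{2NUB}{\eps\zeta}.
\]
The notation $\tO$ hides a power of $L$. This power and all constants depend only on $\alpha$.

\begin{theorem}\label{thm-main}
Let $(X,d)$ have diameter at most $1$, let $\ga\in[0,1]$, and assume \textup{(H)}. A randomized algorithm returns $\hat p\in\Sigma_N$ and $V\in\RR$ such that, with probability at least $1-\zeta$, one has $W_\ga(\hat p,q)\le V$ and
\begin{equation}\label{eq-main}
V+\tau f(\hat p)\le\dotp{c}{\pi}+\ga E(\pi)+\tau f(\pi\ones)+\eps\big(\dotp{c}{\pi}+\ga+\zeta\big)
\end{equation}
for every $\pi\ge0$ with $\pi^T\ones=q$. The algorithm uses
\begin{itemize}
\item $\tO(\eps^{-5})$ distance transforms,
\item $\tO(\eps^{-2})$ linear minimum-cost flows, with $\tO(N)$ arcs and integer data of $O(L)$ bits,
\item $\tO(N\eps^{-5})$ other operations.
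\end{itemize}
\end{theorem}

\section{A Multiscale Scaling Approach}\label{sec-approach}

This section proves Theorem~\ref{thm-main}. ``With high probability'' means with failure probability at most $e^{-CL}$, for a constant $C$ that can be taken as large as needed. There are $e^{O(L)}$ randomized calls, each with fresh randomness, so they all succeed with probability at least $1-\zeta$.

\subsection{Kernel Products by Random Distance Transforms}

Any decreasing function of the distance can be applied to a non-negative vector with a small relative error in every entry. The following proposition is a version of Cohen's size estimation method~\cite{Cohen}, which was applied to decaying kernels by Cohen and Kaplan~\cite{CohenKaplan}.

\begin{prop}\label{prop-kernel}
Let $k:\RR_+\to\RR_+$ be non-increasing and computable in $O(1)$ operations. Let the non-zero entries of $a\in\RR_+^X$ be within a factor $e^\varrho$ of each other, where $1\le\varrho\le e^{O(L)}$, and let $\delta\in(0,1)$. With $\tO(\varrho\delta^{-2})$ transforms and $\tO(N\varrho\delta^{-2})$ operations one computes, with high probability, all the sums $\sum_yk(d(x,y))a(y)$ with relative error at most $\delta$.
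\end{prop}

\begin{proof}
We may assume $a\ne0$, and we set $k(\infty)=0$. The sum at $x$ equals $\int_0^\infty A_x(w)\,dw$, where $A_x(w)$ is the mass given by $a$ to $\{y:k(d(x,y))>w\}$. It suffices to estimate every $A_x(w)$ with relative error $\delta$.

Let $\nu_j=2^j/(4|a|)$ for $0\le j\le j_1$, where $j_1=O(\varrho+\log N)$ is such that $\nu_{j_1}a(y)\ge2$ whenever $a(y)>0$. Draw $S$ by keeping each $y$ independently with probability $1-e^{-\nu_ja(y)}$. Since $k$ is non-increasing,
\[
P_j(x,w):=\mathbb P\big[k(d(x,S))\le w\big]=e^{-\nu_jA_x(w)}.
\]
For fixed $x$ and $j$, there are at most $N+1$ distinct events of this form. By Hoeffding's inequality, $O(L\delta^{-2})$ draws for each $j$ give, with high probability, empirical frequencies with $|\hat P_j-P_j|\le\delta/20$ for all $j,x,w$.

Estimate $A_x(w)$ by $-\nu_j^{-1}\log\hat P_j(x,w)$, where $j$ is the first index with $\hat P_j(x,w)\le1/2$, and by $0$ if there is none. If $A_x(w)=0$, all frequencies equal $1$ and the estimate is exact. Otherwise $P_0\ge e^{-1/4}$ and $P_{j_1}\le e^{-2}$, so $j$ exists and $j\ge1$. Since $P_j=P_{j-1}^2$, we get $P_j\in[1/5,3/5]$. Hence $|\log\hat P_j-\log P_j|\le\delta/3\le\delta|\log P_j|$.

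The estimate is a step function of $w$ whose jumps are among the sampled values $k(d(x,S))$. It is integrated by sorting these values and sweeping through them, keeping the indices $j$ with $\hat P_j\le 1/2$ in a heap.
\end{proof}

\subsection{Layers of Clusters}

Define the radii
\[
r_{-1}=0,\qquad r_j=2^j(\ga+\zeta)^{1/\alpha}\quad(0\le j\le J),
\]
where $J=O(L)$ is the first index with $r_J>1$. Then $\ga\le r_j^\alpha\le2^\alpha$ for $0\le j\le J$. Let $D=4\log_2N+2$.

A \emph{layer} $m$ of scale $j$ consists of a set $X_m\subset X$ and a family of disjoint \emph{clusters}, each of diameter at most $Dr_j$. We require that, for each $x\in X_m$, the closed ball of radius $r_j$ around $x$ lies in a single cluster. The union of the clusters is denoted $Y_m$. The next proposition builds a network decomposition in the sense of Linial and Saks~\cite{LS}, using random subsets as in Bourgain's embedding~\cite{Bourgain}.

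\begin{prop}\label{prop-layers}
With $\tO(1)$ transforms and $\tO(N)$ operations one finds, with high probability, $O(L^2)$ layers of each scale $j$ whose sets $X_m$ partition $X$.
\end{prop}

\begin{proof}
For $S\subset X$, let $d_1(x)\le d_2(x)$ be the distances from $x$ to its two nearest points of $S$, with value $\infty$ if they do not exist. Split $S=S_b^0\cup S_b^1$ according to bit $b$ of the index of a point. Then $d_2(x)=\min_b\max\{d(x,S_b^0),d(x,S_b^1)\}$. When $d_1(x)<d_2(x)$, comparing these two distances also gives bit $b$ of the nearest point. All this takes $O(\log N)$ transforms.

Fix $r=r_j$. The cluster of $s\in S$ is the set of points within distance $Dr/2$ of $s$ that have $s$ as their unique nearest point in $S$. Call $x$ \emph{good} for $S$ if $d_1(x)\le2r\log_2N$ and $d_2(x)>d_1(x)+2r$. By the triangle inequality, the ball of radius $r$ around a good point lies in one cluster.

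Fix $x$, and let $n_i$ be the number of points within distance $2ri$ of $x$. There is an integer $0\le i\le\log_2N$ with $n_{i+1}\le2n_i$. Choose an integer $l\le\log_2N+3$ with $1/(8n_i)<2^{-l}\le1/(4n_i)$, and keep each point in $S$ independently with probability $2^{-l}$. With probability at least $n_i2^{-l}(1-2^{-l})^{2n_i}\ge1/16$, exactly one point of $S$ is within distance $2r(i+1)$ of $x$, and this point is within distance $2ri$. In this case $x$ is good.

Draw $O(L)$ sets for each $l$. With high probability, every point is good for some set, at every scale. Each set defines a layer of each scale, and we put $x$ in $X_m$ for the first set for which it is good.
\end{proof}

Let $M=O(L^3)$ be the total number of layers. We fix the following parameters, in this order:
\begin{equation}\label{eq-param}
\begin{gathered}
n=3MN^2,\qquad\beta=(\ga+\zeta)(\log n+2),\qquad\theta=\frac{\eps}{12(\log n+2)},\qquad\si=\frac{\theta\zeta}{n^2},\\
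\kappa=D^\alpha+1+\log\frac1\si,\qquad K=3\cdot2^\alpha\kappa,\qquad\eta=\frac{\theta}{13K},\qquad T=\Big\lceil\frac1{\eta^2}\log\frac1\si\Big\rceil .
\end{gathered}
\end{equation}
Both $1/\eta$ and $\eta T$ are $\tO(1/\eps)$, and $T=\tO(\eps^{-2})$.

\subsection{Reformulation with Local Penalties}

\paragraph{Splitting the kernel.}
A layer $m$ of scale $j$ receives the weight and the set of pairs
\[
\la_m=\kappa r_j^\alpha,\qquad\Ee_m=\{(x,y):x\in X_m,\ d(x,y)<r_j\}.
\]
The two points of such a pair lie in the same cluster. Every pair with $d(x,y)<r_j$ belongs to exactly one $\Ee_m$ of scale $j$.

The cost $c_m$ on $\Ee_m$ is a function of $s=d(x,y)\in[0,r_j)$. If $\ga=0$ or $j=J$, we set $c_m=\max(s,r_{j-1})^\alpha$. Otherwise, with $\xi(s)=e^{-s^\alpha/\ga}$, we define it by
\[
e^{-c_m/\ga}=\xi(\max(s,r_{j-1}))-(1-\si)\,\xi(r_j).
\]
In all cases $c_m$ is non-decreasing in $s$, and
\begin{equation}\label{eq-cm}
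\max(s,r_{j-1})^\alpha\le c_m\le r_j^\alpha+\ga\log(1/\si)\le\la_m.
\end{equation}
For $\ga>0$, the sum of $e^{-c_m/\ga}$ over the layers containing a given pair telescopes to $\xi(s)+\si\sum_{j<J,\,r_j>s}\xi(r_j)$. Therefore
\begin{equation}\label{eq-split}
e^{-c(x,y)/\ga}\le\sum_{m:\,(x,y)\in\Ee_m}e^{-c_m(x,y)/\ga}\le(1+J\si)\,e^{-c(x,y)/\ga}.
\end{equation}

\paragraph{Relaxing the marginals.}
The unknown is $z=(\pi_m,u_m,v_m)_m$, where $\pi_m$, $u_m$ and $v_m$ are non-negative and indexed by $\Ee_m$, $X_m$ and $Y_m$ respectively. They are extended by zero when needed. The vector $z$ has at most $n$ entries. We call it \emph{balanced} if $\sum_m|u_m|=1$ and $u_m(C)=v_m(C)$ for every cluster $C$ of every layer $m$. In that case $p(z)=\sum_mu_m$ and $q(z)=\sum_mv_m$ belong to $\Sigma_N$.

The marginals of $\pi_m$ are tied to $(u_m,v_m)$ only by a penalty. With $e_m=\|\pi_m\ones-u_m\|_1+\|\pi_m^T\ones-v_m\|_1$, define the convex functions
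\[
H(z)=\sum_m\dotp{c_m}{\pi_m}+\ga E(\pi_m),\qquad P(z)=\sum_m\la_me_m,\qquad G=H+P,
\]
and the weighted mass $\|z\|=\sum_m\la_m(|\pi_m|+|u_m|+|v_m|)$.

The first two parts of the next proposition say that $G$ represents $W_\ga$ up to a negligible error. The third part is what makes the final error relative: an error proportional to $\|z\|$ is proportional to $G+\beta$. The repair in part~(ii) is the rounding of~\cite{AWR}, applied in each cluster. A single global penalty of this kind is used in~\cite{JST}.

\begin{prop}\label{prop-relax}
\begin{enumerate}
\item[(i)] For each $\pi\ge0$ of mass one there is a balanced $z$, with entries at most $1$, such that $p(z)=\pi\ones$, $q(z)=\pi^T\ones$ and $G(z)\le\dotp{c}{\pi}+\ga E(\pi)$.
\item[(ii)] Every balanced $z$ satisfies $W_\ga(p(z),q(z))\le G(z)+2n\si$.
\item[(iii)] Every balanced $z$ satisfies $\|z\|\le K\,(G(z)+\beta)$.
\end{enumerate}
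\end{prop}

\begin{proof}
(i) If $\ga=0$, give $\pi(x,y)$ to the layer of smallest scale that contains $(x,y)$, on which $c_m(x,y)=c(x,y)$. If $\ga>0$, share it among the layers containing $(x,y)$ in proportion to $e^{-c_m/\ga}$. The pair then contributes $\ga\pi\log(\pi/\sum_me^{-c_m/\ga})$ to $H$, which is at most $c\pi+\ga\ent(\pi)$ by~\eqref{eq-split}. Take $u_m=\pi_m\ones$ and $v_m=\pi_m^T\ones$. Then $z$ is balanced and $P(z)=0$.

(ii) Scale down each row of $\pi_m$ whose sum exceeds the corresponding entry of $u_m$, until they agree. Do the same for the columns and $v_m$, and call the result $\pi_m'$. Then
\begin{align*}
|\pi_m|-|\pi_m'|&\le|(\pi_m\ones-u_m)_+|+|(\pi_m^T\ones-v_m)_+|\le e_m,\\
|u_m|-|\pi_m'|&\le|(u_m-\pi_m\ones)_+|+|(\pi_m^T\ones-v_m)_+|\le e_m,
\end{align*}
where the second line follows from the first by adding $|u_m|-|\pi_m|$. By~\eqref{eq-ent},
\[
\sum_mE(\pi_m')\le\sum_m\big(E(\pi_m)+e_m\log(1/\si)\big)+n\si .
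\]
The matrix $\pi'=\sum_m\pi_m'$ has mass at most one. The log-sum inequality and~\eqref{eq-split}, or simply~\eqref{eq-cm} if $\ga=0$, give
\[
\dotp{c}{\pi'}+\ga E(\pi')\le\sum_m\big(\dotp{c_m}{\pi_m'}+\ga E(\pi_m')\big)+\ga J\si .
\]
The residuals $u_m-\pi_m'\ones$ and $v_m-(\pi_m')^T\ones$ are non-negative. They have the same mass on each cluster, because $z$ is balanced and $\pi_m'$ does not connect different clusters. Couple them arbitrarily inside each cluster, and add these couplings to $\pi'$. The result is a coupling of $p(z)$ and $q(z)$.

The mass added in a layer of scale $j$ is at most $e_m$. Each unit of it costs at most $(Dr_j)^\alpha$, and raises $E$ by at most $1$ since $\ent'\le1$ on $[0,1]$. Finally $(Dr_j)^\alpha+\ga+\ga\log(1/\si)\le\la_m$, $\dotp{c_m}{\pi_m'}\le\dotp{c_m}{\pi_m}$ and $\ga(n+J)\si\le2n\si$, which proves (ii).

(iii) Let $C(z)=\sum_m\dotp{c_m}{\pi_m}$. By~\eqref{eq-ent} with $1/n$ in place of $\si$,
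\[
\sum_mE(\pi_m)\ge-1-\log n\sum_m|\pi_m|\ge-1-\log n\Big(1+\sum_me_m\Big).
\]
Since $\kappa\ge2\log n$, one has $\ga\log n\le\la_m/2$, and so
\[
G(z)+\beta\ge C(z)+\tfrac12P(z)+\ga+\zeta .
\]
In a layer of scale $j\ge1$, we use $|\pi_m|+|u_m|+|v_m|\le3|\pi_m|+e_m$, and $\la_m\le2^\alpha\kappa\,c_m$ by~\eqref{eq-cm}. In a layer of scale $0$, we use $|\pi_m|+|u_m|+|v_m|\le3|u_m|+e_m$ and $\la_m=\kappa(\ga+\zeta)$. Summing gives $\|z\|\le KC(z)+3\kappa(\ga+\zeta)+P(z)$, and (iii) follows.
\end{proof}

\subsection{Scaling Iterations}

Let $\Zz$ be the convex set of balanced $z$ with $q(z)=q$ and $f(p(z))<\infty$. It is non-empty by (H) and Proposition~\ref{prop-relax}(i). We minimize $F+P$ on $\Zz$, where
\[
F(z)=H(z)+\mu\tau f(p(z)),\qquad\mu=\frac{(1-\theta)^2}{1+\theta}.
\]
The method is entropic dual averaging with a composite term~\cite{Nesterov,Xiao}, in which only $P$ is linearized. For an entry $z_i$ belonging to layer $m$, write $\la_i=\la_m$, and set
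\[
\dotp{g}{z}_\la=\sum_i\la_ig_iz_i,\qquad R(z)=\frac1\eta\sum_i\la_i\Big(z_i\log\frac{z_i}{\si}-z_i+\si\Big)\ge0 .
\]
Up to the factor $1/\eta$, $R$ is a weighted Kullback--Leibler divergence of the kind used for several couplings in~\cite{Peyre}.

\paragraph{The algorithm.} For $t=1,\dots,T$, perform the following steps.
\begin{enumerate}
\item Find $z^t\in\Zz$ that minimizes, within an additive error $\si$,
\[
\Psi_t(z)=tF(z)+\dotp{g^1+\dots+g^{t-1}}{z}_\la+R(z).
\]
\item Estimate all entries of $\pi_m^t\ones$ and $(\pi_m^t)^T\ones$ with relative error $\eta$. Compute a number $\hat G_t$ with $|\hat G_t-G(z^t)|\le7\eta\|z^t\|$.
\item Let $s_m^t$ and $\bar s_m^t$ be the signs of the estimated vectors $\pi_m^t\ones-u_m^t$ and $(\pi_m^t)^T\ones-v_m^t$. Define $g^t$ by
\begin{equation}\label{eq-g}
\dotp{g^t}{z}_\la=\sum_m\la_m\big(\dotp{s_m^t}{\pi_m\ones-u_m}+\dotp{\bar s_m^t}{\pi_m^T\ones-v_m}\big).
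\end{equation}
\end{enumerate}
The output is
\begin{equation}\label{eq-output}
\hat p=\frac1T\sum_tp(z^t),\qquad V=V_0+2\theta\zeta,\qquad\text{where}\quad V_0=\frac{\frac1T\sum_t\hat G_t+\beta}{1-\theta}-\beta .
\end{equation}
The next proposition shows that the matrices $\pi_m^t$ never need to be stored.

\begin{prop}\label{prop-iteration}
One iteration can be carried out, with high probability, with $\tO(\eps^{-3})$ transforms, $\tO(N\eps^{-3})$ operations, and $\tO(1)$ linear minimum-cost flows with $\tO(N)$ arcs and data of $O(L)$ bits.
\end{prop}

\begin{proof}
The minimization of $\Psi_t$ separates into a problem in $(u_m,v_m)_m$ and a problem in each $\pi_m$.

The first is a network flow. Take a source node $y$ with supply $q_y$ for each $y\in X$, one node for each cluster of each layer, a second copy of $X$, and a sink. For a cluster $C$ of layer $m$, an arc from each source $y\in C$ to $C$ carries $v_m(y)$, and an arc from $C$ to the copy of each $x\in C\cap X_m$ carries $u_m(x)$. An arc from the copy of $x$ to the sink carries $p_x\in I_x$. Conservation of flow expresses exactly the constraints of $\Zz$. There are $O(MN)$ arcs, all flows lie in $[0,1]$, and the arc costs are convex with $\frac12$-H\"older constants $e^{O(L)}$. Proposition~\ref{prop-flow} solves this problem within $\si$.

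The problem in $\pi_m$ is solved exactly by its first order condition. Put $\omega=t\ga+\la_m/\eta$, $\phi=\sum_{l<t}s_m^l$ and $\psi=\sum_{l<t}\bar s_m^l$. On $\Ee_m$,
\begin{gather*}
\pi_m^t(x,y)=a(x)\,e^{-tc_m(x,y)/\omega}\,b(y),\\
\log a=\frac{-\la_m\phi-t\ga+(\la_m/\eta)\log\si}{\omega},\qquad\log b=-\frac{\la_m\psi}{\omega}.
\end{gather*}
Extend $a$ and $b$ by zero outside $X_m$ and $Y_m$, and the kernel by zero for $d\ge r_j$. The kernel is a non-increasing function of $d$. The non-zero entries of $a$ are within a factor $e^{2\eta T}$ of each other, and so are those of $b$. Proposition~\ref{prop-kernel} with $\delta=\eta$ thus gives both marginals, with $\tO(\eps^{-3})$ transforms.

It remains to estimate $G(z^t)$. By~\eqref{eq-cm}, the kernel $(\la_m-c_m)e^{-tc_m/\omega}$ is also non-negative and non-increasing. One more product therefore gives $\dotp{c_m}{\pi_m^t}=\la_m|\pi_m^t|-\dotp{\la_m-c_m}{\pi_m^t}$ within $2\eta\la_m|\pi_m^t|$. Next,
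\[
\dotp{c_m}{\pi_m^t}+\ga E(\pi_m^t)=\Big(1-\frac{t\ga}{\omega}\Big)\dotp{c_m}{\pi_m^t}+\ga\dotp{\log a}{\pi_m^t\ones}+\ga\dotp{\log b}{(\pi_m^t)^T\ones}.
\]
On $X_m$ and $Y_m$ one has $\ga|\log a|\le\la_m+\ga+\ga\log(1/\si)\le2\la_m$ and $\ga|\log b|\le\la_m$. So this quantity is known within $5\eta\la_m|\pi_m^t|$. The penalty $\la_me_m$ is known within $2\eta\la_m|\pi_m^t|$. Summing over $m$ gives $\hat G_t$.
\end{proof}

\subsection{Convergence Proof}

\begin{prop}\label{prop-regret}
If all the estimates of step~2 hold, then for every $z\in\Zz$ with entries at most $1$,
\[
\frac1T\sum_{t=1}^T\Big(F(z^t)+P(z^t)-13\eta\|z^t\|\Big)\le F(z)+P(z)+\eta\|z\|+3n\si .
\]
\end{prop}

\begin{proof}
By~\eqref{eq-g}, the entries of $g^t$ lie in $[-2,2]$, and $\dotp{g^t}{z}_\la\le P(z)$ for all $z$. If $|\hat w-w|\le\eta w$, then $\operatorname{sign}(\hat w-u)\,(w-u)\ge|w-u|-2\eta w$. Hence
\begin{equation}\label{eq-subgrad}
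\dotp{g^t}{z^t}_\la\ge P(z^t)-4\eta\|z^t\| .
\end{equation}

The inequality $\ent(1+s)+\ent(1-s)\ge s^2$ on $[-1,1]$ implies
\[
\frac{\ent(a)+\ent(b)}2-\ent\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)}\qquad(a,b\ge0),
\]
with the convention $0/0=0$. Let $z\in\Zz$ be arbitrary. The function $\Psi_t-R$ is convex, and $\Psi_t((z+z^t)/2)\ge\Psi_t(z^t)-\si$. It follows that
\[
\Psi_t(z)\ge\Psi_t(z^t)-2\si+\sum_i\la_i\frac{(z_i-z_i^t)^2}{2\eta(z_i+z_i^t)} .
\]
Let $\Delta=|z_i-z_i^t|$. Young's inequality and $z_i+z_i^t\le2z_i^t+\Delta$ give
\[
3\Delta\le\frac{\Delta^2}{2\eta(z_i+z_i^t)}+9\eta z_i^t+\tfrac92\eta\Delta .
\]
Since $\frac92\eta\le1$ and $|g_i^t|\le2$, we obtain
\begin{equation}\label{eq-stab}
\Psi_t(z)+\dotp{g^t}{z}_\la\ge\Psi_t(z^t)+\dotp{g^t}{z^t}_\la-9\eta\|z^t\|-2\si .
\end{equation}

Let $\Phi_t$ be the infimum of the left-hand side over $\Zz$, and let $\Phi_0=\inf_\Zz R\ge0$. By definition, $\Psi_t(z^t)\ge F(z^t)+\Phi_{t-1}$. Together with~\eqref{eq-subgrad} and~\eqref{eq-stab}, this gives
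\[
\Phi_t-\Phi_{t-1}\ge F(z^t)+P(z^t)-13\eta\|z^t\|-2\si .
\]
Sum over $t$, and use $\Phi_T\le T(F(z)+P(z))+R(z)$. If the entries of $z$ are at most $1$, then
\[
\frac{R(z)}T\le\frac{\log(1/\si)\|z\|+n\si2^\alpha\kappa}{\eta T}\le\eta\|z\|+n\si ,
\]
which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The resource bounds follow from Propositions~\ref{prop-layers} and~\ref{prop-iteration}, since $T=\tO(\eps^{-2})$. Assume that all randomized calls succeed, and let $\bar G=\frac1T\sum_tG(z^t)$.

By Proposition~\ref{prop-relax}(iii), $13\eta\|z\|\le\theta(G(z)+\beta)$ for every balanced $z$. In particular, the average of the $\hat G_t$ is within $\theta(\bar G+\beta)$ of $\bar G$. By~\eqref{eq-output},
\begin{equation}\label{eq-V}
\bar G\le V_0,\qquad\mu(V_0+\beta)\le(1-\theta)(\bar G+\beta).
\end{equation}
Apply Proposition~\ref{prop-relax}(ii) to the average of the $z^t$. As $G$ is convex and $n\si\le\theta\zeta$, we get $W_\ga(\hat p,q)\le\bar G+2\theta\zeta\le V$.

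Now let $\pi\ge0$ satisfy $\pi^T\ones=q$ and $f(\pi\ones)<\infty$, and let $z\in\Zz$ be given by Proposition~\ref{prop-relax}(i). Proposition~\ref{prop-regret} and the convexity of $f$ give
\[
(1-\theta)(\bar G+\beta)+\mu\tau f(\hat p)\le(1+\theta)(G(z)+\beta)+\mu\tau f(\pi\ones)+3\theta\zeta .
\]
Insert~\eqref{eq-V} and divide by $\mu$. Since $\theta\le1/10$, one has $(1+\theta)/\mu\le1+5\theta$ and $3/\mu\le5$. Also $G(z)+\beta\ge0$, so
\[
V_0+\tau f(\hat p)\le(1+5\theta)G(z)+\tau f(\pi\ones)+5\theta\beta+5\theta\zeta .
\]
Because $E(\pi)\le0$ and $5\theta\le\eps$, one has $(1+5\theta)G(z)\le(1+\eps)\dotp{c}{\pi}+\ga E(\pi)$. Finally $5\theta\beta+7\theta\zeta\le12\theta\beta=\eps(\ga+\zeta)$. This proves~\eqref{eq-main}.
\end{proof}

\section{Consequences and Limits}\label{sec-consequences}

\subsection{Graphs and Non-convex Domains}

\begin{cor}\label{cor-graph}
Let $d$ be the shortest-path metric of a connected undirected graph with $N$ vertices, $N_e$ edges and positive lengths, scaled to have diameter at most $1$. Under \textup{(H)}, the output of Theorem~\ref{thm-main} is computed in time
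\[
\tO\big(N_e\,\eps^{-5}+N^{1+o(1)}\eps^{-2}\big).
\]
If $p,q\in\Sigma_N$ have entries in $\ZZ/U$, their Wasserstein distance of order $\alpha$ is computed within a factor $1+\eps$, with probability at least $1-1/N$, in the same time. Here $L=O(\log(NU/(\eps d_{\min})))$, where $d_{\min}$ is the smallest length.
\end{cor}

\begin{proof}
A transform takes time $O(N_e+N\log N)$, and the flows are solved by~\cite{Det}. For the second statement, we may assume $p\ne q$. Then $W_0(p,q)\ge d_{\min}^\alpha/U$. Take $\ga=0$, $I_x=\{p_x\}$, $f_x(p_x)=0$, $\zeta=d_{\min}^\alpha/(NU)$ and accuracy $\eps/2$. This gives $W_0(p,q)\le V\le(1+\eps)W_0(p,q)$.
\end{proof}

No planarity, separator or dimension bound is assumed, and the theorem does not even need a graph. Let $X$ be any $N$ points in a connected planar polygonal domain with holes and $N_c$ corners, equipped with its exact geodesic distance. The multi-source form of the algorithm of Hershberger and Suri~\cite{HS} builds a shortest-path map of $S$ in time $O((N_c+N)\log(N_c+N))$, after which each distance to $S$ is found in logarithmic time. Up to a further factor $\log N_c$, the bound of Corollary~\ref{cor-graph} then holds with $N_c+N$ in place of $N_e$. This covers crowd motion in polygonal rooms with obstacles.

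\subsection{Entropic Steps}

For $\ga>0$, the output is close to the exact solution of the regularized step of~\cite{Peyre}.

\begin{cor}
Let $0<\zeta\le\ga$ and $f(q)<\infty$, and let $p^\star$ solve~\eqref{eq-jko}. When the algorithm of Theorem~\ref{thm-main} succeeds,
\[
\|\hat p-p^\star\|_1^2\le2\eps\Big(2+\log N+\frac\tau\ga\big(f(q)-f(p^\star)\big)\Big).
\]
\end{cor}

\begin{proof}
Let $\hat\pi$ and $\pi^\star$ be optimal for $W_\ga(\hat p,q)$ and $W_\ga(p^\star,q)$. By Pinsker's inequality, $E$ is $1$-strongly convex for the $\ell^1$ norm on probability matrices. Hence~\eqref{eq-main} gives $\frac\ga2\|\hat\pi-\pi^\star\|_1^2\le\eps(\dotp{c}{\pi^\star}+2\ga)$. Compare $\pi^\star$ with $\diag(q)$, and use $E(\diag(q))-E(\pi^\star)\le\log N$. This gives $\dotp{c}{\pi^\star}\le\tau(f(q)-f(p^\star))+\ga\log N$.
\end{proof}

If the energy drops by $O(\tau)$ during the step, the right-hand side is $O(\eps\log N)$ for all $\ga\ge\tau^2$.

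\subsection{Iterating the Steps}

To apply the theorem again, $\hat p$ must have entries in $\ZZ/U$. Round each entry up or down to $\ZZ/U$, keeping the sum equal to one. This preserves the constraints $p_x\in I_x$, and a coupling can be adapted to the new marginal by a change of at most $N/U$ in $\ell^1$ norm. By the H\"older bounds on $\tau f_x$ and $\ent$, the objective in~\eqref{eq-jko} rises by at most $3N^3B/\sqrt U$. So if $U\ge(3N^3B/\zeta)^2$, the same $U$ serves for all steps.

Take $\alpha=2$ and $\ga=0$, and replace $\tau$ by $2\tau$ to match the usual normalization of gradient flows. Under (H), each successful step then satisfies
\begin{equation}\label{eq-inexact}
W_0(p_{k+1},p_k)+2\tau f(p_{k+1})\le\min_{p\in\Sigma_N}\big\{(1+\eps)W_0(p,p_k)+2\tau f(p)\big\}+2\zeta .
\end{equation}
We now check that the relative errors do not accumulate over the $O(1/\tau)$ steps of a flow.

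Let $\Omega$ be a compact metric space of diameter at most $1$, with a finite Borel measure $\mathfrak m$. Let $\Ww$ be the quadratic Wasserstein distance on its probability measures. Consider
\[
\Ff(\rho)=\int\mathsf e\Big(\frac{d\rho}{d\mathfrak m}\Big)d\mathfrak m+\int w\,d\rho ,
\]
with $\Ff(\rho)=\infty$ unless $\rho\ll\mathfrak m$. Here $w$ is Lipschitz, and $\mathsf e:\RR_+\to\RR\cup\{\infty\}$ is convex, lower semicontinuous and superlinear. Then $\Ff$ is lower semicontinuous and bounded below.

Partition $\Omega$ into Borel cells $\Omega_x\ni x$, $x\in X$, of positive measure, each contained in the ball of radius $h$ around $x$. Let $\rho[p]$ spread the mass $p_x$ over $\Omega_x$ in proportion to $\mathfrak m$. The function $f(p)=\Ff(\rho[p])$ is convex and separable. As in~\cite{AGS}, $|\rho'|$ denotes the metric speed of a curve and $|\partial^-\Ff|$ the relaxed slope.

\begin{prop}\label{prop-limit}
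Consider a sequence of discrete flows satisfying~\eqref{eq-inexact}, along which $\tau$, $\eps$, $h/\tau$ and $\zeta/\tau^2$ tend to $0$. Assume that $\rho[p_0]\to\bar\rho$ and $f(p_0)\to\Ff(\bar\rho)<\infty$. Along a subsequence, $\rho[p_{\lceil t/\tau\rceil}]$ converges for every $t\ge0$ to a locally absolutely continuous curve $\rho(t)$, which satisfies
\[
\Ff(\rho(t))+\frac12\int_0^t|\rho'|^2(s)\,ds+\frac12\int_0^t|\partial^-\Ff|^2(\rho(s))\,ds\le\Ff(\bar\rho).
\]
\end{prop}

This is the inequality that the exact JKO scheme provides. It says that $\rho$ is a gradient flow whenever $|\partial^-\Ff|$ is a strong upper gradient. No relation between $\eps$ and $\tau$ is required. The condition $h/\tau\to0$ is the one identified for exact steps on grids in~\cite{HrS}, and additive errors in minimizing movements are studied in~\cite{Fleissner}.

\begin{proof}
Write $\rho_k=\rho[p_k]$. Let $\rho$ be a probability measure and $p$ the vector of its cell masses. Jensen's inequality gives $f(p)\le\Ff(\rho)+2h\operatorname{Lip}(w)$, and the triangle inequality gives $|W_0(p,p_k)^{1/2}-\Ww(\rho,\rho_k)|\le2h$. Put $\vartheta=h/\tau$, and use $(a+2h)^2\le(1+\vartheta)(a^2+4h\tau)$ on both sides of~\eqref{eq-inexact}. This yields
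\[
\Ff(\rho_{k+1})+\frac{\Ww^2(\rho_{k+1},\rho_k)}{2\tau'}\le\min_\rho\Big\{\Ff(\rho)+\frac{\Ww^2(\rho,\rho_k)}{2\tau''}\Big\}+O\Big(h+\frac\zeta\tau\Big),
\]
where $\tau'=(1+\vartheta)\tau$ and $\tau''=\tau/((1+\eps)(1+\vartheta))$.

Let $\rho_{k,s}$ minimize $\Ff+\Ww^2(\cdot,\rho_k)/(2s)$, and let $D_k(s)=\Ww(\rho_{k,s},\rho_k)/s$. By De Giorgi's identity~\cite[Theorem~3.1.4]{AGS}, the minimum above equals $\Ff(\rho_k)-\frac12\int_0^{\tau''}D_k(s)^2ds$. Moreover, $D_k(s)$ is at least the slope of $\Ff$ at $\rho_{k,s}$~\cite[Lemma~3.1.3]{AGS}. Summing over $k<\lceil t/\tau\rceil$,
\[
\Ff(\rho_{\lceil t/\tau\rceil})+\sum_k\frac{\Ww^2(\rho_{k+1},\rho_k)}{2\tau'}+\frac{\tau''}{2\tau}\sum_k\int_0^\tau D_k\Big(\frac{\tau''}{\tau}s\Big)^2ds\le\Ff(\bar\rho)+o(1).
\]

On bounded time intervals, the energies are thus bounded, and the discrete speeds are bounded in $L^2$. The space of probability measures on $\Omega$ is compact. By a diagonal argument, a subsequence converges at all times to a curve whose speed is bounded by the weak $L^2$ limit of the discrete speeds. The measures $\rho_{k,s}$ have bounded energy and are within $O(\sqrt\tau)$ of $\rho_k$, so they converge to the same curve. Since $\tau'/\tau$ and $\tau''/\tau$ tend to $1$, we conclude by lower semicontinuity for the first two terms and by Fatou's lemma for the third.
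\end{proof}

\subsection{Lower Bounds}

\paragraph{Dependence on the accuracy.}
For $\alpha=1$ and polynomially bounded integer data, $W_0$ is computed exactly on graphs in almost-linear time~\cite{CKLPPS}. The case $\alpha=2$ is different under the following standard conjecture~\cite{AHRVW}.

\begin{quote}
\emph{$k$-cycle hypothesis.} For every $\delta>0$ there is $k\ge3$ such that no randomized word-RAM algorithm detects a $k$-cycle in a directed graph with $N_e$ edges in time $O(N_e^{2-\delta})$.
\end{quote}

\begin{prop}\label{prop-hard}
Let $\alpha=2$, and let $a,b\ge0$ satisfy $a+2b<1$. Under the $k$-cycle hypothesis, no randomized word-RAM algorithm computes a number in $[W_0(p,q),(1+\eps)W_0(p,q)]$ on undirected graphs in time $O(N_e^{1+a}\eps^{-b})$. This holds even if the lengths are polynomially bounded integers and $p,q$ are uniform on their supports.
\end{prop}

\begin{proof}
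We begin with the usual passage from cycles to distances between prescribed pairs, see for instance~\cite{DJVW}. Take a directed graph with $N_e$ edges and no isolated vertex. Color its vertices at random with $\ZZ/k\ZZ$, and keep the edges that raise the color by one. A given $k$-cycle survives with probability at least $k^{-k}$.

Let $1,\dots,\ell$ be the vertices of color $0$, where we may assume $\ell\ge1$. Split vertex $i$ into $x_i$, which keeps the outgoing edges, and $y_i$, which keeps the incoming ones. Forget the orientations and give every edge length $1$. Join a new vertex to all $x_i$ and $y_i$ by edges of length $(k+1)/2$. The distance from $x_i$ to $y_j$ is now $k+e_{ij}$ with $e_{ij}\in\{0,1\}$, and $e_{ii}=0$ exactly when $i$ lies on a surviving $k$-cycle.

We use the strict convexity of the cost to single out the pairs $i=j$. Let $A=300(\ell+k)$ and $\Lambda=100A\ell$, so that $(A-1)^2\ge2\Lambda$. Add vertices $x_i'$, $y_i'$, $s$ and $t$, called terminals, and edges of the following lengths:
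\[
x_i'x_i:\ \frac{\Lambda-k}2+Ai,\qquad y_j'y_j:\ \frac{\Lambda-k}2-Aj,\qquad sx_i':\ \sqrt{\Lambda^2-2\Lambda Ai},\qquad ty_j':\ \sqrt{\Lambda^2+2\Lambda Aj}.
\]
Round the square roots to the nearest multiple of $1/10$.

Distinct terminals are at distance at least $0.97\Lambda$. A path between two terminals that passes through a third one therefore has length at least $1.94\Lambda$. Consequently the edges at $s$ and $t$ are shortest paths, and $d(x_i',y_j')=\Lambda+A(i-j)+e_{ij}$. The distances $d(s,y_j')$, $d(x_i',t)$ and $d(s,t)$ are at least $1.94\Lambda$.

Let $q$ be uniform on the terminals other than $t$, and $p$ uniform on those other than $s$. Some optimal coupling is a bijection. Following it from $s$ gives a chain of distinct terminals ending at $t$, and all other terminals can stay in place. Hence $(2\ell+1)W_0(p,q)$ is the least sum of squared distances along such a chain.

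A chain which is not of the form $s,x_i',y_j',t$ has at least four hops, or a hop of length at least $1.94\Lambda$. It costs more than $3.7\Lambda^2$. Up to a rounding error of at most $\Lambda/4$, the chain $s,x_i',y_j',t$ costs
\[
3\Lambda^2+2\Lambda e_{ij}+\big(A(i-j)+e_{ij}\big)^2 .
\]
The minimum is thus at most $3\Lambda^2+\Lambda/4$ if some $e_{ii}$ vanishes, and at least $3\Lambda^2+7\Lambda/4$ otherwise.

The accuracy $\eps=1/(4\Lambda)$ separates these two cases, and multiplying by $10$ makes the lengths integers. For fixed $k$, the graph has $O(N_e)$ edges and $\Lambda=O(N_e^2)$. A number of repetitions depending only on $k$ would then detect $k$-cycles in time $O(N_e^{1+a+2b})$, for every $k$.
\end{proof}

\paragraph{Explicit couplings.}
Theorem~\ref{thm-main} does not return a coupling. In the distance transform model this cannot be avoided, so keeping the matrices $\pi_m^t$ in scaled form is essential.

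\begin{prop}
Suppose that an algorithm accesses the metric through $Q$ transforms and outputs, with probability at least $2/3$, the entries of a coupling of cost at most $1.1\,W_0(p,q)$. Then $Q=\Omega(N/\log N)$ in the worst case.
\end{prop}

\begin{proof}
Assume $Q\le N$, with $N$ even. Split $X$ into two halves, on which $p$ and $q$ are uniform. Distinct points in the same half are at distance $1$. Distances across the halves are independent and uniform in $\{1,2\}$. This is always a metric, and its scale plays no role. With probability $1-o(1)$, the cross pairs at distance $1$ contain a perfect matching, so that $W_0(p,q)=1$. The expected mass that the output puts on pairs at distance $2$ is then at most $\frac23\cdot\frac1{10}+\frac13+o(1)=0.4+o(1)$.

We simulate the transforms while maintaining a set $Y$ of exposed points, all of whose distances are revealed. On a query $S$, expose $l=\lceil4\log_2N\rceil$ new points of $S$ in each half, or all the remaining ones if there are fewer. Answer truthfully for $x\in S\cup Y$, and answer $d(x,S\cap Y)$ for any other $x$. This answer is wrong only if $l$ newly exposed points are all at distance $2$ from $x$. So the simulation agrees with the true run with probability at least $1-NQ2^{-l}=1-o(1)$.

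Given the revealed distances and the random choices of the algorithm, the simulated output is fixed and the other cross distances are still uniform. The pairs that meet $Y$ carry mass at most $2|Y|/N\le4lQ/N$. The expected mass at distance $2$ is therefore at least $\frac12(1-4lQ/N)-o(1)$. Comparing the two bounds proves the claim.
\end{proof}

\section{Functionals with Several Couplings}\label{sec-general}

The proof of Theorem~\ref{thm-main} uses $q$ and $f$ only as supplies and arc costs of a network, so it extends to several couplings. Consider a network with $O(N)$ ordinary arcs, whose data satisfy the assumptions of Proposition~\ref{prop-flow} with parameters $U$ and $B$. Add $O(1)$ \emph{blocks}. Block $i$ is a complete bipartite set of arcs from one copy of $X$ to another. Its flow is a matrix $\pi^i\ge0$, which costs $w_i(\dotp{c}{\pi^i}+\ga E(\pi^i))$. The weights are positive and normalized by $\sum_iw_i=1$.

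\begin{prop}\label{prop-several}
Assume that feasible flows exist, and that they all give mass one to each block. With the resources and the success probability of Theorem~\ref{thm-main}, one computes values on the ordinary arcs that extend to a feasible flow. The cost of this flow exceeds that of any feasible flow, with block matrices $(\pi^i)_i$, by at most $\eps(\sum_iw_i\dotp{c}{\pi^i}+\ga+\zeta)$.
\end{prop}

\begin{proof}
Replace each block by its own copy of the cluster nodes of Proposition~\ref{prop-iteration}, with variables $z^i$. A feasible flow of the new network induces one of the original network, so each $z^i$ is balanced. Define $H$, $P$, $R$, $\|\cdot\|$ and $\dotp{\cdot}{\cdot}_\la$ as the averages, with weights $w_i$, of their values on the blocks. Proposition~\ref{prop-relax} holds for each block, hence for these averages with the same constants. In $F$, replace $\tau f$ by the cost of the ordinary arcs.

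The factor $w_i$ cancels in the update of the matrices $\pi_m$, and the remaining minimization is a convex flow with $\tO(N)$ arcs. Propositions~\ref{prop-iteration} and~\ref{prop-regret} and the proof of Theorem~\ref{thm-main} then apply unchanged. The output is the average over $t$ of the flows on the ordinary arcs.
\end{proof}

After normalizing the weights, this covers the three families of functionals in~\cite[Section~5]{Peyre}, provided that $h,h_1,h_2$ are convex, separable and as regular as above.

\paragraph{Wasserstein attraction.}
To minimize $W_\ga(p,q)+\tau W_\ga(p,r)+\tau h(p)$, let mass enter at $q$ and cross a first block. It then passes through $N$ arcs carrying $p$ at cost $\tau h$, crosses a second block, and leaves at $r$.

\paragraph{Pairwise attraction.}
Two densities with energies $h_1,h_2$ and an attraction $W_\ga(p_1,p_2)$ give the chain of three blocks $q_1\to p_1\to p_2\to q_2$. This uses the symmetry of $W_\ga$.

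\paragraph{Summation couplings.}
For $h(p_1+p_2)$ plus a potential for each density, use two parallel blocks fed by $q_1$ and $q_2$. Their outputs at $x$ pay their own linear costs, and merge into a single arc of cost $\tau h_x$.

\section*{Discussion and Conclusion}

For a fixed relative accuracy, the $N$ front propagations needed to tabulate a geodesic cost can be replaced by polylogarithmically many. This holds for Wasserstein distances and for JKO steps with convex separable energies, however small the entropic regularization is.

The result is a complexity bound, and we report no numerical experiments. The logarithmic factors are large, and the flow solvers of~\cite{CKLPPS,Det} are not yet practical. The transforms must be exact for some metric. On a triangulated surface this covers the edge graph and its refinements, but not fast marching, whose output need not be the distance transform of any metric. Finally, for $\alpha=2$ on graphs, a gap remains between our factor $\eps^{-5}$ and the conditional lower bound $\eps^{-1/2}$.

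\appendix
\section{Convex Network Flows}

Almost-linear time algorithms for convex arc costs are given in~\cite[Section~10]{CKLPPS}, assuming suitable barrier functions. We give a direct reduction to linear costs, in the spirit of iterative refinement, which needs only function values.

\begin{prop}\label{prop-flow}
Consider a feasible flow problem with $a$ arcs and supplies in $\ZZ/U$. The flow on arc $e$ is restricted to a closed subinterval of $[0,2]$ with endpoints in $\ZZ/U$. On this interval, its cost $\chi_e$ is convex and satisfies $|\chi_e(s)-\chi_e(s')|\le B|s-s'|^{1/2}$, with $B\ge1$. Let $\si\in(0,1)$ and $L'=\log(4aUB/\si)$. A feasible flow within $\si$ of the minimum cost can be found by $O(L')$ linear minimum-cost flows, with $O(aL')$ arcs and integer data of $O(L')$ bits, and $O(aL'^2)$ other operations.
\end{prop}

\begin{proof}
Let $Q$ be the least multiple of $U$ with $aB/\sqrt Q\le\si/2$. Interpolating the costs linearly on $\ZZ/Q$ raises the total cost by at most $\si/2$. By integrality of network flows, the interpolated problem has a solution with values in $\ZZ/Q$. It thus suffices to come within $\si/2$ of the best such flow $x^\star$. From now on we measure flows in units of $1/Q$. One linear flow problem gives a feasible integer flow.

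Let $x$ be a feasible integer flow whose cost exceeds that of $x^\star$ by $\Gamma$. Put $\psi_e(s)=\chi_e(x_e+s)-\chi_e(x_e)$. Let $\hat\psi_e$ interpolate $\psi_e$ linearly at $0$ and at the admissible points $\pm2^j$, $j\ge0$, and be infinite outside their convex hull. It is convex, and $\hat\psi_e\ge\psi_e$. For an admissible integer $s\ge1$, let $b$ be the largest power of two with $b\le s$. Then $s/2\le b$, and convexity gives
\[
\hat\psi_e(s/2)\le\frac{s}{2b}\,\psi_e(b)\le\frac12\,\psi_e(s).
\]
The same bound holds for $s\le0$. So the circulation $(x^\star-x)/2$ has $\hat\psi$-cost at most $-\Gamma/2$.

Minimizing $\sum_e\hat\psi_e$ over circulations is a linear problem with one arc for each linear piece and integer capacities. It has an integer solution. Its total capacity is at most $2aQ$, and its slopes are bounded by $B$. Rounding the slopes to multiples of $\si/(64aQ)$ changes the cost of any circulation by at most $\si/32$, and gives data of $O(L')$ bits after scaling.

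Adding an integer solution of the rounded problem to $x$ therefore reduces the gap to at most $\Gamma/2+\si/16$. The initial gap is at most $2aB$, so $O(L')$ rounds bring it below $\si/2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABRW} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Weed. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046, 2018.

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NIPS}, 2017.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{AHRVW} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.

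\bibitem{APSZ} A.~Andoni, M.~Paez, K.~Singal, and T.~Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi, and M.~Veneroni. Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In \emph{NeurIPS}, 2018.

\bibitem{BCJW} L.~Beretta, V.~Cohen-Addad, R.~Jayaram, and E.~Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. arXiv:2508.06774, 2025.

\bibitem{Bourgain} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52:46--52, 1985.

\bibitem{Det} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022. arXiv:2203.00671.

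\bibitem{Genus} K.~Choromanski, D.~Long, A.~Parashar, and D.~Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.

\bibitem{Cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.}, 55(3):441--453, 1997.

\bibitem{CohenHop} E.~Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. \emph{J. ACM}, 47(1):132--166, 2000.

\bibitem{CohenKaplan} E.~Cohen and H.~Kaplan. Spatially-decaying aggregation over a network. \emph{J. Comput. System Sci.}, 73(3):265--288, 2007.

\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NIPS}, 2013.

\bibitem{DJVW} M.~Dalirrooyfard, C.~Jin, V.~Vassilevska Williams, and N.~Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. In \emph{FOCS}, 2022. arXiv:2204.03076.

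\bibitem{Fleissner} F.~Flei{\ss}ner. $\Gamma$-convergence and relaxations for gradient flows in metric spaces: a minimizing movement approach. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.

\bibitem{HS} J.~Hershberger and S.~Suri. An optimal algorithm for Euclidean shortest paths in the plane. \emph{SIAM J. Comput.}, 28(6):2215--2256, 1999.

\bibitem{HrS} A.~Hraivoronska and F.~Santambrogio. Convergence of the fully discrete JKO scheme. arXiv:2504.13513, 2025.

\bibitem{JST} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In \emph{NeurIPS}, 2019.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29(1):1--17, 1998.

\bibitem{LRSS} N.~Lahn, S.~Raghvendra, E.~Saarinen, and P.~Shirzadian. Scalable approximation algorithms for $p$-Wasserstein distance and its variants. In \emph{ICML}, 2025.

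\bibitem{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13(4):441--454, 1993.

\bibitem{MRS} B.~Maury, A.~Roudneff-Chupin, and F.~Santambrogio. A macroscopic crowd motion model of gradient flow type. \emph{Math. Models Methods Appl. Sci.}, 20(10):1787--1821, 2010.

\bibitem{Nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.

\bibitem{Peyre} G.~Peyr\'e. Entropic Wasserstein gradient flows. arXiv:1502.06216, 2015.

\bibitem{Sherman} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. In \emph{SODA}, 2017.

\bibitem{Solomon} J.~Solomon, F.~de Goes, G.~Peyr\'e, M.~Cuturi, A.~Butscher, A.~Nguyen, T.~Du, and L.~Guibas. Convolutional Wasserstein distances: efficient optimal transportation on geometric domains. \emph{ACM Trans. Graph.}, 34(4), 2015.

\bibitem{Xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 11:2543--2596, 2010.

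\end{thebibliography}
\end{document}
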